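# Adaptive Suppression of Sensitive Information From One Sample: A Size-Free Prophet Inequality Under Uniform Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network manager wants to contain sensitive information while withdrawing little diffusion probability from links that also carry other content. We compare the manager with a clairvoyant who sees all random outcomes in advance and deletes individual transmissions. The manager has one advantage: all probabilities are damped by a factor $1-\varepsilon$ free of charge. Let $\kappa>1$ solve $\varepsilon\kappa=1+\ln\kappa$.

For independent transmissions handled one at a time, and for any monotone harm function, one sample turns any offline deletion rule into an online policy. Its expected harm plus blocked probability is at most the rule's expected harm plus $\kappa$ times the rule's expected number of deletions. The factor does not depend on the network, the horizon or the harm function. The theorem also covers independent requests of many types arriving in a fixed order. Under the same damping, it is therefore a single-sample prophet inequality for the number of rejections, valid for every downward-closed constraint.

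If a whole hop must be decided at once and the harm is a weighted count of sensitive users, one minimum cut attains $\kappa$, and this factor is exactly optimal. For one-at-a-time decisions with known probabilities, the optimal factor is $(1+o(1))\ln(1/\varepsilon)/(2\varepsilon)$ as $\varepsilon\to0$.

**Index Terms**—Information diffusion, adaptive influence minimization, prophet inequalities, downward-closed constraints, percolation

## 1 Introduction

A measure that slows a rumor on a social link also slows everything else on that link. Wu et al. [1] made this conflict the center of their adaptive diffusion problem. A manager watches the sensitive users and adjusts the probabilities on their outgoing links, in a network that may be only partly known.

The analysis in [1] treats a linear score that looks two hops ahead. It leaves open the question that this score stands for: how little must the manager interfere to control the *final* cascade, and how much must the manager know? The best policy solves a control problem with exponentially many states, and a link that looks harmless may lead to a large outbreak much later.

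There is reason to expect a negative answer. Keeping a cascade small is a downward-closed constraint on the successful transmissions. Under general constraints of this kind on $m$ elements, an online algorithm can accept a factor $\Omega(\log m/\log\log m)$ fewer elements than a clairvoyant, even if it knows the distribution [2], [3].

We show that this dependence on size disappears if one counts what is *withheld* and allows a slight uniform damping. All results assume independent transmissions or requests, and the same price for every unit of blocked probability. Our contributions are as follows.

(1) For one-at-a-time decisions and every monotone harm function, we give an offline-to-online reduction that uses one sample. With damping $1-\varepsilon$, it loses a factor $\kappa\sim\ln(1/\varepsilon)/\varepsilon$ on deletions and no factor on harm. The guarantee has an exponential tail (Theorem 2).

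(2) With known probabilities the factor $\kappa/(2(1-\varepsilon))$ is attainable, and it is asymptotically optimal as $\varepsilon\to0$ (Theorems 1 and 4). One policy can even match a given clairvoyant on all monotone harm functions at once (Corollary 1). We do not claim that these two policies are efficient.

(3) For additive harm on any directed network, a policy computed from one sample and one minimum cut attains $\kappa$, even when all edges of a hop are decided together. In that setting no policy does better, for any $\varepsilon$, even with known probabilities and unlimited computation (Theorems 3 and 4).

(4) If the damping must be paid for, size-free guarantees remain in two cases: when the clairvoyant keeps a constant fraction of the requests, and when a sequential cascade has a bounded price of interference (Corollaries 2 and 3).

Section 2 sets up the problem. Sections 3 and 4 treat fully-known and semi-known networks. Section 5 gives lower bounds, Section 6 discusses earlier work, and Section 7 concludes.

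## 2 Preliminaries

### 2.1 Network Model

A network is a finite directed multigraph $G=(V,E\cup F)$ with a set of seeds. Each *random* edge $e\in E$ is live independently with probability $p_e$. The *permanent* edges $F$ are always live and cannot be adjusted. For $X\subseteq E$, let $R(X)$ be the set of nodes reachable from the seeds through $X\cup F$. Finite weights $h_v\ge0$ define the *additive harm* $h(R(X))=\sum_{v\in R(X)}h_v$.

When $F=\emptyset$ this is the independent cascade model [4]. Permanent edges express repeated attempts such as those in [1]. Take one copy of each user per hop, join consecutive copies by permanent edges, add a fresh random edge for each link and hop, and put the weights on the last copies.

### 2.2 Diffusion Model

Let $X$ be the set of edges that have succeeded so far. The nodes of $R(X)$ are *sensitive*. A *target edge* is an untried random edge with a sensitive source.

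**Definition 1. (Schedule.)** A schedule is a deterministic rule that, given the successes and failures so far, names the next batch of target edges. It stops only when no target edge leads to a non-sensitive node. It is *sequential* if every batch has one edge.

Fix $\varepsilon\in(0,1)$ and put $\rho=1-\varepsilon$. Before a batch is tried, the manager may *block* any of its edges. A blocked edge fails, and any other edge succeeds with probability $\rho p_e$. The *loss* $L$ is the sum of $p_e$ over the blocked edges. Partial reductions are obtained by blocking at random.

Withdrawn probability can be returned to links with a non-sensitive source, as far as they have room, without affecting the cascade. We do not impose the rule of [1] that it be returned to target edges. We also allow an adjustment before every hop, whereas [1] allows one every two hops. Section 5 shows that our benchmark requires this.

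### 2.3 General Admission Model

Our main theorem uses no graph structure. There are $m$ independent *slots*. Slot $i$ holds a request of type $a$, from a finite set $A_i$, with probability $p_i(a)$. Otherwise it is empty, written $\bot$. Put $p_i=p_i(A_i)\le1$.

For configurations, write $x\le y$ if $x$ arises from $y$ by emptying slots. A *harm function* is a nondecreasing map $f$ from configurations to $[0,\infty]$ that is finite on the empty configuration. A downward-closed constraint is the case where $f$ is $0$ on feasible configurations and $\infty$ elsewhere.

When slot $i$ is visited, the manager chooses a set $B_i\subseteq A_i$ of blocked types. Damping drops the request with probability $\varepsilon$. A surviving request is accepted unless its type lies in $B_i$. Let $X$ be the accepted configuration and let $L=\sum_i p_i(B_i)$, summed over visited slots. The expected number of surviving requests that are rejected is $\rho\,\mathbb EL$.

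**Definition 2. (Admissible order.)** Slots are visited one at a time in one of two ways:

- all slots are visited in a fixed order, which the manager need not know; or
- every slot has a single type, and a deterministic rule uses the accepted outcomes so far to name an unvisited slot or to stop.

A network with a sequential schedule is an instance of the second case. Its harm may be any monotone function of $R(X)$, such as the indicator of a large outbreak.

### 2.4 Problem Formulation

Let $P_\sigma$ be the product law in which slot $i$ has type $a$ with probability $\sigma p_i(a)$. An *offline rule* sees an undamped configuration $\omega\sim P_1$ and deletes a set $C$ of its requests, possibly at random, so that $f(\omega\setminus C)<\infty$. Define

$$\mathrm{OPT}(K)=\mathbb E\min_C\big[f(\omega\setminus C)+K|C|\big].$$

**Problem statement.** Find an online policy with $\mathbb E[f(X)+L]\le\mathrm{OPT}(K)$ for the smallest possible $K$. We call such a policy *$K$-competitive*. Any exchange rate between harm and loss can be absorbed into $f$.

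The benchmark is at least as strong as the best adaptive manager.

**Lemma 1.** *On an undamped network, let a manager adaptively replace each $p_e$ by some $q_e\in[0,1]$ before $e$ is tried. Then there is an offline rule, coupled with this process, such that $R(\omega\setminus C)$ lies inside the manager's final sensitive set and $\mathbb E|C|=\mathbb E\sum_{e\text{ tried}}(p_e-q_e)_+$.*

*Proof.* Take independent uniform labels $U_e\in[0,1]$. Let $e$ succeed when $U_e\le q_e$, and put $\omega=\{e:U_e\le p_e\}$. Let $C$ consist of the tried edges with $q_e<U_e\le p_e$. Every edge leaving the final sensitive set was tried and failed, so it is not in $\omega\setminus C$. The formula holds because $U_e$ is independent of the past when $e$ is tried. □

Throughout, $\kappa$ is the unique root above $1$ of $\varepsilon\kappa=1+\ln\kappa$, and

$$\tau=1-\frac1\kappa,\qquad \gamma=\tau-\rho=\frac{\ln\kappa}{\kappa}>0. \tag{1}$$

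All our upper bounds start from a form of the sprinkling inequality of Aizenman et al. [5].

**Lemma 2.** *Obtain $Y$ from $\omega\setminus C$ by keeping each request independently with probability $\tau$. For every $\beta>0$ and every configuration $y$,*

$$\mathbb E\Big[\kappa^{-|C|}e^{-\beta f(\omega\setminus C)}\,\mathbf 1\{Y=y\}\Big]\le P_\tau(y)\,e^{-\beta f(y)}. \tag{2}$$

*Proof.* Given $(\omega,C)$, let $Y'$ keep each request of the whole of $\omega$ with probability $\tau$. With probability $\kappa^{-|C|}$ it keeps no request of $C$, and on that event it is distributed as $Y$. Hence

$$\kappa^{-|C|}\Pr(Y=y\mid\omega,C)\le\Pr(Y'=y\mid\omega).$$

Average this, using $Y'\sim P_\tau$ and $f(Y)\le f(\omega\setminus C)$. □

## 3 Adaptive Suppression in Fully-known Networks

**Solution overview.** The manager values each state as if future requests arrived at level $\tau$. They really arrive at the lower level $\rho$, and the difference pays for blocking.

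### 3.1 Algorithm Design

Put $\theta=2\gamma$ and $\beta=\rho\theta$. Given a history, let $\widetilde X$ agree with $X$ on the visited slots and follow $P_\tau$ on the others. Define the potential $\Phi=-\ln\mathbb E\,e^{-\beta f(\widetilde X)}$.

**Algorithm 1.** At slot $i$, let $\Phi_a$ be the potential that would result from outcome $a\in A_i\cup\{\bot\}$. Put $\Delta_a=\Phi_a-\Phi_\bot\ge0$, and block the types with $\Delta_a>\theta$.

### 3.2 Performance Analysis

**Theorem 1.** *With known probabilities, Algorithm 1 is $\kappa/(2\rho)$-competitive for every harm function and admissible order.*

*Proof.* We have $\tau(1-e^{-\theta})\ge\tau\theta(1-\gamma)\ge\rho\theta$. By concavity, $\tau(1-e^{-\Delta})\ge\rho\min(\Delta,\theta)$ for all $\Delta\in[0,\infty]$. The potential starts finite and rises by at most $\theta$ per step. At slot $i$,

$$\begin{aligned}
\Phi&=\Phi_\bot-\ln\Big(1-\tau\sum_a p_i(a)(1-e^{-\Delta_a})\Big)\\
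&\ge\Phi_\bot+\rho\sum_a p_i(a)\min(\Delta_a,\theta)
=\mathbb E[\Phi_{\rm next}\mid\text{history}]+\beta\,p_i(B_i).
\end{aligned}$$

At the end, $\Phi\ge\beta f(X)$ by monotonicity. Thus $\beta\,\mathbb E[f(X)+L]\le\Phi_{\rm start}$. Summing (2) over $y$ and applying Jensen's inequality gives

$$\Phi_{\rm start}\le\beta\,\mathbb Ef(\omega\setminus C)+(\ln\kappa)\,\mathbb E|C|$$

for every offline rule. Finally, $(\ln\kappa)/\beta=\kappa/(2\rho)$. □

Since harm has coefficient one on both sides, the policy can be made independent of the harm function.

**Corollary 1.** *Fix the probabilities, an admissible order and an offline rule, and let $K=\kappa/(2\rho)$. There is one policy with $\mathbb EL\le K\,\mathbb E|C|$ whose output can be coupled with the rule's so that $X\le\omega\setminus C$.*

*Proof.* To a policy associate the vector consisting of $\mathbb EL$ and the numbers $\Pr(X\in U)$, where $U$ ranges over the upward-closed sets. These vectors form a polytope, because policies are mixtures of finitely many deterministic ones.

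Suppose no such vector lies coordinatewise below the vector with entries $K\,\mathbb E|C|$ and $\Pr(\omega\setminus C\in U)$. Separation gives $c\ge0$ and $f=\sum_U c_U\mathbf 1_U$, with all $c_U\ge0$, such that every policy satisfies

$$\mathbb Ef(X)+c\,\mathbb EL>\mathbb Ef(\omega\setminus C)+cK\,\mathbb E|C|.$$

If $c>0$, this contradicts Theorem 1 for $f/c$. If $c=0$, it fails for the policy that blocks everything.

So some policy has the required loss and satisfies $\Pr(X\in U)\le\Pr(\omega\setminus C\in U)$ for all $U$. By Strassen's theorem [6], on a finite poset these inequalities are equivalent to the existence of an ordered coupling. □

## 4 Adaptive Suppression in Semi-known Networks

Now the probabilities are unknown. The manager holds one independent sample $\omega\sim P_1$, for example a record of which links delivered content in an earlier period. A random edge absent from the sample need not be known until it is about to be tried.

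### 4.1 Solution Overview

The potential of Section 3 can depend on exponentially rare events, so we do not try to estimate it. Instead, the manager repairs the sample offline and treats the result as a forecast. As slots are visited, real outcomes replace the forecast. A request is blocked if the replacement would make the forecast too harmful. This replacement step is close to the simulate-then-replace policy of Aminian, Niazadeh and Nuti [7].

### 4.2 Algorithm Design

**Algorithm 2: SWAP**

1. Apply an offline rule to the sample $\omega$, obtaining $C$.
2. Form $Y$ by keeping each request of $\omega\setminus C$ independently with probability $\tau$.
3. Let $\ell$ be $f(Y)$ plus an independent exponential variable of mean $1/\gamma$.
4. When slot $i$ is visited, let $B_i$ contain the types $a$ such that setting $Y_i=a$ would give $f(Y)>\ell$. Let $a\in A_i\cup\{\bot\}$ be the damped arrival.
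   - If $a\notin B_i$, set $X_i=Y_i=a$.
   - Otherwise set $X_i=\bot$. Keep the old $Y_i$ with probability $\rho/\tau$, and empty it otherwise.

The invariants are $X\le Y$ and $f(Y)\le\ell$. Only the arriving type has to be tested, so SWAP makes one call to the offline rule and at most $m+1$ evaluations of $f$.

If a slot has a single type and that type is blocked, then $Y_i$ is already empty. On a network, SWAP therefore decides before each attempt and never needs the coin of a blocked edge.

### 4.3 Performance Analysis of SWAP

**Theorem 2.** *For independent slots, any harm function, any admissible order and any offline rule, SWAP satisfies*

$$\mathbb E\exp\Big(\gamma\big[f(X)+L-f(\omega\setminus C)-\kappa|C|\big]\Big)\le1. \tag{3}$$

*Consequently,*

$$\mathbb E[f(X)+L]\le\mathbb Ef(\omega\setminus C)+\kappa\,\mathbb E|C|,$$

*and SWAP is $\kappa$-competitive when the offline rule is optimal. Moreover, for $t\ge0$, with probability at least $1-e^{-t}$ over the sample and the run,*

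$$f(X)+L\le f(\omega\setminus C)+\kappa|C|+t/\gamma.$$

*Proof.* The consequences follow from (3) by the inequalities of Jensen and Markov. Write $Y^k$ and $L_k$ for the forecast and the loss after $k$ steps. Both stay constant once the order has stopped.

*Step 1: reference measures.* For a configuration $y$, let $V_k(y)$ be the set of slots visited in the first $k$ steps when the outcomes are read from $y$. For a fixed order it does not depend on $y$. With single types, $X$ and $Y$ agree on all visited slots. In both cases the set actually visited after $k$ steps is $V_k(Y^k)$, and the next slot is determined by the values of $Y^k$ on that set.

Let $P_{\sigma,i}$ be the $i$-th marginal of $P_\sigma$, and put

$$\pi_k(y)=\prod_{i\in V_k(y)}P_{\rho,i}(y_i)\prod_{i\notin V_k(y)}P_{\tau,i}(y_i).$$

This is a probability measure. One samples from it by following the order for $k$ steps at level $\rho$ and filling the other slots at level $\tau$. It does not depend on $\ell$.

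*Step 2: a pointwise bound.* Fix $\ell$ and let $\mathcal D=\{y:f(y)\le\ell\}$. Let $\mathbb E_{z,\ell}$ refer to step 4 of SWAP started from $Y^0=z\in\mathcal D$. Define

$$w_k(y)=\sum_{z\in\mathcal D}P_\tau(z)\,\mathbb E_{z,\ell}\big[e^{\gamma L_k}\mathbf 1\{Y^k=y\}\big].$$

We claim that

$$w_k(y)\le\pi_k(y)\,\mathbf 1\{y\in\mathcal D\}. \tag{4}$$

This is an equality for $k=0$. Assume it for $k$. Nothing changes at configurations where the order has stopped. Partition the others into classes whose members have the same next slot $i$ and agree outside it. Changing $y_i$ changes neither $V_k(y)$ nor the next slot, so a step moves mass only within a class.

Consider a class that meets $\mathcal D$. On it the blocked set $B$ is constant, and $y\in\mathcal D$ exactly when $y_i\notin B$. Put $b=p_i(B)$. For some constant $c$, we have $\pi_k=cP_{\tau,i}$ and $\pi_{k+1}=cP_{\rho,i}$ on the class.

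The update of $w_k$ is linear with nonnegative coefficients, so we may assume equality in (4). The class then has total mass $c(1-\tau b)$. Before the factor $e^{\gamma b}$ is applied, the new mass at a type $a\notin B$ is

$$c(1-\tau b)\,\rho p_i(a)+c\,\tau p_i(a)\cdot\rho b\cdot\frac\rho\tau=c\,\rho p_i(a)(1-\gamma b).$$

The first term is an accepted arrival. The second is a forecast kept after a rejection. All remaining mass is at $\bot$. Since $1-\tau b\le(1-\rho b)(1-\gamma b)$, that mass is

$$c\big[1-\tau b-\rho(p_i-b)(1-\gamma b)\big]\le c(1-\rho p_i)(1-\gamma b).$$

As $e^{\gamma b}(1-\gamma b)\le1$, this proves (4) for $k+1$.

*Step 3: integration over the level.* By (1), $e^{-\gamma\kappa|C|}=\kappa^{-|C|}$. Given $Y^0=z$, the level has density $\gamma e^{-\gamma(\ell-f(z))}$ on $[f(z),\infty)$. Given $(Y^0,\ell)$, the run is independent of $(\omega,C)$. Using $f(X)\le f(Y^m)$ and Lemma 2 with $\beta=\gamma$, the left side of (3) is at most

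$$\int_0^\infty\gamma e^{-\gamma\ell}\sum_{z:f(z)\le\ell}P_\tau(z)\,\mathbb E_{z,\ell}\big[e^{\gamma L_m+\gamma f(Y^m)}\big]\,d\ell .$$

By (4), this is at most

$$\sum_{y:f(y)<\infty}\pi_m(y)\,e^{\gamma f(y)}\int_{f(y)}^\infty\gamma e^{-\gamma\ell}\,d\ell\le1. \qquad\square$$

For a downward-closed constraint, $\ell$ is finite, so SWAP is always feasible. It rejects at most $\rho\kappa\,\mathbb E|C|$ surviving requests in expectation.

### 4.4 Simultaneous Decisions and Distributed Implementation

SWAP sees each outcome before its next decision. For additive harm, all decisions can be prepared in advance.

**Algorithm 3: FENCE**

1. On the sample $\omega$, find $C$ minimizing $h(R(\omega\setminus C))+\kappa|C|$. Put $S=R(\omega\setminus C)$.
2. Mark each node $v\notin S$ independently with probability $1-e^{-\gamma h_v}$.
3. Draw $\sigma$ uniformly from $[\rho,\tau]$. Keep each edge of $\omega\setminus C$ independently with probability $\sigma$.
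4. Let the *fence* $Z$ consist of the marked nodes and all nodes that reach one through kept and permanent edges.
5. During the diffusion, block a target edge exactly when its destination lies in $Z$.

Step 1 is a minimum cut, as in [8]. Give sampled edges capacity $\kappa$ and permanent edges infinite capacity. Join each node $v$ to a new sink with capacity $h_v$, and separate the seeds from the sink. Steps 2–4 take linear time. Afterwards, each decision reads one bit stored at the destination.

**Theorem 3.** *For every network with additive harm and every schedule, sequential or not, FENCE is $\kappa$-competitive.*

The proof is in Appendix A.

### 4.5 Paying for the Damping

In the next two results nothing is free. The manager chooses $\kappa>1$ and carries out the damping itself.

**Corollary 2.** *Consider independent requests in a fixed order under a downward-closed constraint, and let $M=\sum_i p_i$. Suppose an offline rule keeps $rM$ requests in expectation, where $r\in(0,1)$ is known. With one sample, a feasible online policy accepts at least $r^3M/40$ requests in expectation. If $r=1-\eta$ and $\eta\to0$, one can accept $\big(1-O(\sqrt{\eta\ln(1/\eta)})\big)M$.*

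*Proof.* SWAP accepts $\rho(M-\mathbb EL)\ge\rho(1-\kappa(1-r))M$ requests in expectation. For the first claim take $\kappa=1+u$ with $u=2r/3$. Then $1-\kappa(1-r)\ge r/3$ and

$$\rho=\frac{u-\ln(1+u)}{1+u}\ge\frac{u^2}{2(1+u)^2}\ge\frac{2r^2}{25}.$$

For the second claim take $\kappa=\sqrt{\ln(1/\eta)/\eta}$. □

**Corollary 3.** *Let $h$ count the sensitive users, and let the schedule be sequential, with every success making a new user sensitive. Let $W$ be all probability withdrawn from tried edges, damping included. For each $\lambda>0$, one sample and one minimum cut give a policy for which $\mathbb E[h+\lambda W]$ is within a factor $O\big(1+\sqrt{\lambda\ln(2+\lambda)}\big)$ of its minimum over all adaptive managers.*

*Proof.* The expected number of successes is $\rho$ times the expected unblocked probability mass that is tried, and it is at most $\mathbb Eh$. Hence $\mathbb EW\le\mathbb EL+(\varepsilon/\rho)\mathbb Eh$. Run FENCE with the weights multiplied by $(1+\lambda\varepsilon/\rho)/\lambda$. Theorem 3 and Lemma 1 give the factor $\max\{1+\lambda\varepsilon/\rho,\kappa\}$. Take $\kappa=2+\sqrt{\lambda\ln(2+\lambda)}$. □

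## 5 Lower Bounds

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. In each case below there is an acyclic network with additive harm on which no policy is $K$-competitive, even with known probabilities.*

*(a) $K<\kappa$, and each batch consists of all current target edges.*

*(b) $K<\ln(1/\varepsilon)/(2\varepsilon)$, with a suitable sequential schedule.*

The proof is in Appendix B. By part (a), when whole hops are decided together, one sample gives exactly the same worst-case factor as full knowledge. Since $\kappa\sim\ln(1/\varepsilon)/\varepsilon$ as $\varepsilon\to0$, part (b) shows that Theorem 1 is asymptotically optimal and that SWAP is within a factor $2+o(1)$ of optimal.

**Remark.** Every random edge must be controllable at a comparable price. Take a path from the seed through $u$ to $v$. Its first edge has probability $1$. Its second has probability $q$ and cannot be blocked. Let $h_v=q^{-2}$ be the only nonzero weight. For small $q$ every policy pays at least $1$. A clairvoyant avoids all harm by deleting the first edge with probability $q$. So no constant factor is possible with an uncontrolled second hop, or with arbitrary edge prices.

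## 6 Related Works

Link blocking before a cascade starts goes back to Kimura et al. [9]. Hayrapetyan et al. [8] gave bicriteria approximations for deterministic spread. For random spread, Babay et al. [10] obtained an $(O(n^{2/3}),O(n^{2/3}))$ bicriteria approximation on general graphs, with better bounds for special classes. These static problems charge for every removed link, whether or not the cascade reaches it, so their ratios are not directly comparable with ours. Observation-based blocking is studied in [1], [11]. General multistage methods [12], [13] approach the best online policy from a simulator, with an additive error proportional to the horizon.

For downward-closed constraints with known distributions and $0/1$ values, Rubinstein [3] proved an $O(\log m)$ prophet inequality for accepted value. Single-sample prophet inequalities were introduced by Azar, Kleinberg and Weinberg [14]. Constant factors are now known for subadditive and XOS allocation [15], [16]. Those results use the structure of the valuations and need no damping. Alon, Azar and Gutner [17] minimize rejections under capacity constraints and adversarial input, with polylogarithmic ratios. We know of no earlier published size-free bound, even with damping, on rejections under arbitrary downward-closed constraints.

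Several ingredients have earlier sources.

- Replacing a simulated feasible set one coordinate at a time is the policy of [7]. There it starts from a stationary distribution designed for the constraint. SWAP starts from an arbitrary repaired sample and is not stationary. Exchanging samples with real values also appears in [16].
- The weighted-measure induction in Theorem 2 follows the pattern of Jarzynski's identity [18] and annealed importance sampling [19].
- Algorithm 1 uses a standard exponential potential. Sequential couplings with square-root cost, as in Corollary 2, go back to Marton [20].
- The expected loss of a fence is the boundary functional of Duminil-Copin and Tassion [21], and Appendix A adapts their backward exploration. The random marks are the ghost field used in [22].

## 7 Conclusion and Future Work

For independent transmissions with a common price per unit of probability, slight damping reduces the advantage of clairvoyance to a constant factor in interference. With one-at-a-time decisions this holds for every monotone harm, and one sample suffices. For additive harm with simultaneous decisions, the optimal constant is the root of $\varepsilon\kappa=1+\ln\kappa$.

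Three questions remain open. Can one sample attain $\kappa/2$ asymptotically for sequential decisions? Can the best adaptive manager be efficiently approximated within an absolute constant without free damping? Can the loss be measured by the final size of a non-sensitive cascade instead of by withdrawn probability?

## Appendix A: Proof for Theorem 3

Call $Z\subseteq V$ *valid* if it contains no seed and no permanent edge enters it from outside. For valid $Z$, let $R_Z$ be the set reached from the seeds without entering $Z$, using permanent edges and a fresh sample from $P_\rho$. Put

$$\bar h(Z)=\mathbb E\,h(R_Z),\qquad \bar L(Z)=\mathbb E\sum_{e=(u,v):\,u\in R_Z,\ v\in Z}p_e .$$

The set built by FENCE is valid, because nodes of $S$ reach only nodes of $S$ through $(\omega\setminus C)\cup F$. Given $Z$, the policy has expected harm $\bar h(Z)$ and expected loss $\bar L(Z)$ under every schedule. Note that $\bar h$ does not increase as $Z$ grows.

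**Step 1: a growing fence.** Take independent uniform labels $U_e\in[0,1]$, and put $\omega_\sigma=\{e:U_e\le\sigma p_e\}$. Give each node an independent exponential clock of rate $\gamma h_v$. Time runs through $[0,1+\gamma]$ in two phases.

- For $t\le1$, the present edges are $\omega_\rho$, and a node is marked when its clock rings.
- For $t\ge1$, the marks are frozen, and the present edges are $\omega_{\rho+t-1}$.

Let $Z_t$ be the set of nodes that reach a marked node through present and permanent edges. It increases with $t$, and $Z_0=\emptyset$ almost surely. Put $g_t=\gamma\bar h$ for $t<1$ and $g_t=\bar L$ for $t\ge1$. Define

$$M_t=\exp\Big(\int_0^t g_s(Z_s)\,ds\Big)$$

if $Z_t$ contains no seed, and $M_t=0$ otherwise. We claim that

$$\mathbb E M_{1+\gamma}\le1. \tag{5}$$

Reveal the marks and their times up to $t$. Then find $Z_t$ by a backward search from the marked nodes, recording the label of each present edge that is examined. The search examines only edges with destination in $Z_t$. The revealed information $\mathcal G_t$ determines $Z_s$ for all $s\le t$, and hence $M_t$.

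Given $\mathcal G_t$, the following variables are independent.

- The labels of edges with destination outside $Z_t$ are uniform on $[0,1]$.
- The label of an edge entering $Z_t$ from outside is uniform on $(\sigma p_e,1]$, where $\sigma$ is the current edge level.
- In the first phase, clocks that have not rung have fresh exponential waiting times.

Suppose $Z_t$ contains no seed. By the first item, we may realize $R_{Z_t}$ using $\omega_\rho$. Consider a short interval $[t,t+s]$ within one phase. In the first phase, a seed joins the fence if a node of $R_{Z_t}$ is marked. In the second, a seed joins if an edge from $R_{Z_t}$ into $Z_t$ appears.

Given $R_{Z_t}$, these events are independent. Their probabilities are $s\gamma h_v-O(s^2)$ in the first phase and $sp_e/(1-\sigma p_e)\ge sp_e$ in the second. Thus a seed joins with conditional probability at least $sg-O(s^2)$, where $g=g_t(Z_t)$. The implied constants depend only on the network and $\varepsilon$.

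Since $\sigma\le\tau<1$, the fence changes at all with probability $O(s)$. A change alters the integral over the interval by $O(s)$. Therefore

$$\mathbb E[M_{t+s}\mid\mathcal G_t]\le M_t\big[(1-sg+O(s^2))e^{sg}+O(s^2)\big]\le M_t\,(1+O(s^2)).$$

Take expectations, multiply over a partition of the two phases, and let its mesh tend to zero. This proves (5).

**Step 2: change of measure.** Put $\omega=\omega_1$, and compute $C$ and $S$ as FENCE does. Let $\mathcal E$ be the event that $C\cap\omega_\tau=\emptyset$ and no node of $S$ is marked. By (1),

$$\Pr(\mathcal E\mid\omega)=\kappa^{-|C|}e^{-\gamma h(S)}=e^{-\gamma(h(S)+\kappa|C|)}.$$

Let $Q$ be the law obtained by drawing $\omega\sim P_1$ and then drawing the labels and clocks conditionally on $\omega$ and $\mathcal E$. On $\mathcal E$, no $Z_t$ contains a seed. Hence (5) gives

$$\mathbb E_Q\exp\Big(\int_0^{1+\gamma}g_t(Z_t)\,dt-\gamma\big(h(S)+\kappa|C|\big)\Big)=\mathbb E[\mathbf 1_{\mathcal E}M_{1+\gamma}]\le1.$$

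By Jensen's inequality,

$$\mathbb E_Q\int_0^{1+\gamma}g_t(Z_t)\,dt\le\gamma\,\mathrm{OPT}(\kappa). \tag{6}$$

Fix $\sigma\in[\rho,\tau]$. Under $Q$, given $\omega$, each edge of $\omega\setminus C$ lies in $\omega_\sigma$ independently with probability $\sigma$, and no other edge does. The marks have the law used by FENCE. So for an independent uniform $\sigma\in[\rho,\tau]$, the set $Z=Z_{1+\sigma-\rho}$ has the law of the algorithm's fence.

The second phase contributes exactly $\gamma\,\mathbb E\bar L(Z)$ to the left side of (6). The first contributes at least $\gamma\,\mathbb E\bar h(Z)$, since $Z_t\subseteq Z$ for $t\le1$. Dividing by $\gamma$ completes the proof. □

## Appendix B: Proof for Theorem 4

Let $\mu\to\infty$ and $J=\lfloor e^{\rho\mu}/\mu\rfloor$. Take hubs $0,\dots,J$, with hub $0$ as the seed. Consecutive hubs are joined by a *bundle* of $N$ parallel edges, each of probability $\mu/N$. Only hub $J$ has positive weight.

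For each $\mu$, we take $N$ large enough that the Poisson limits below hold within a factor of two. For fixed $x\in(0,1)$, Stirling's formula shows that an undamped bundle has at most $x\mu$ live edges with probability at least

$$e^{-\mu I(x)-O(\ln\mu)},\qquad I(x)=1-x+x\ln x. \tag{7}$$

The function $I$ is strictly decreasing on $(0,1)$, and $I(1/\kappa)=\rho$.

### B.1 Simultaneous Decisions

Give hub $J$ weight $\mu$. If the manager blocks mass $z$ in a bundle, the whole bundle fails with probability at most

$$e^{-\rho(\mu-z)}\le e^{-\rho\mu}+z/\mu,$$

by convexity on $[0,\mu]$. Summing over the bundles reached, the cascade stops before hub $J$ with probability at most $(1+\mathbb EL)/\mu$. Thus every policy has expected harm plus loss at least $\mu-1$.

Since $K<\kappa$, we can choose $x\in(1/\kappa,1)$ with $Kx<1$. Then $I(x)<\rho$. By (7), with probability $1-o(1)$ some bundle has at most $x\mu$ live edges. The clairvoyant deletes those edges, and deletes nothing if there is no such bundle. Hence $\mathrm{OPT}(K)\le Kx\mu+o(\mu)<\mu-1$ for large $\mu$. □

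### B.2 Sequential Decisions

**Construction.** Let $s_j$ be the probability that generation $j$ of a Poisson branching process with mean $1/\rho$ is nonempty. Then $s_j$ decreases to the positive root $s$ of $s=1-e^{-s/\rho}$. Since

$$s/\rho=-\ln(1-s)>\frac{s}{1-s/2},$$

we have $s<2\varepsilon$. Fix $d\ge1$ with $s_{d-1}<2\varepsilon$, and put $\nu=\tfrac12\mu\ln(1/\varepsilon)$.

Beside each bundle, attach a tree of depth $d$ rooted at the bundle's source. The root has $N$ child edges of probability $\nu/N$. Every other internal node has $N$ child edges of probability $1/(\rho N)$. Each leaf has a permanent edge to the next hub. Give hub $J$ weight $\nu$.

A *stage* is a bundle together with its tree. The schedule finishes one stage at a time, and tries the bundle before the tree.

**The clairvoyant.** As $N\to\infty$, an undamped tree has no live root-to-leaf path with probability $e^{-\nu s_{d-1}}$. Moreover,

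$$I(\varepsilon)+\frac\nu\mu\, s_{d-1}<\rho-\varepsilon\ln\frac1\varepsilon+\varepsilon\ln\frac1\varepsilon=\rho .$$

By (7), with probability $1-o(1)$ some stage has no such path and at most $\varepsilon\mu$ live bundle edges. Deleting these edges gives

$$\mathrm{OPT}(K)\le K\varepsilon\mu+o(\mu). \tag{8}$$

**One tree is costly to stop.** Fix $\eta\in(0,1)$. Define $\alpha_d=\alpha$ and $\alpha_{j-1}=1-e^{-\alpha_j}\le\alpha_j$. Choose $\alpha>0$ so small that $\alpha_0\ge(1-\eta/2)\alpha$.

While a tree is explored, let $\Psi$ be $\alpha$ times the number of leaves reached, plus $\rho p_e\alpha_{j-1}$ for each target edge $e$ of the tree that leads to depth $j$. Reaching a node of depth $j\ge1$ adds exactly $\alpha_j$ to $\Psi$. Trying an unblocked edge therefore multiplies $e^{-\Psi}$, in expectation, by

$$e^{\rho p_e\alpha_{j-1}}(1-\rho p_e\alpha_{j-1})\le1.$$

Blocking an edge lowers $\Psi$ by at most $\rho\alpha p_e$. If $L'$ is the mass blocked in this tree, then $e^{-\Psi-\rho\alpha L'}$ is a supermartingale with initial value $e^{-\rho\nu\alpha_0}$. If no leaf is reached, $\Psi$ ends at $0$. Consequently, given any earlier history,

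$$\Pr\big(\text{no leaf is reached and }L'\le(1-\eta)\nu\big)\le e^{-\rho\alpha\eta\nu/2}. \tag{9}$$

**The manager has few chances.** Call a stage *open* if it is reached and its whole bundle fails. While a bundle is tried, consider the indicator of no success so far, multiplied by $\exp(\rho\cdot\text{unblocked mass tried})$. This is a supermartingale. So a given stage is open with blocked bundle mass at most $1$ with probability at most $e^{-\rho(\mu-1)}$. The probability that this happens at any stage is at most $e/\mu$.

Outside that event, each open stage costs more than $1$. A run that avoids hub $J$ with $L\le(1-\eta)\nu$ must then stop at one of its first $\lceil\nu\rceil$ open stages. By (9), the probability of such a run is at most

$$\frac e\mu+\lceil\nu\rceil e^{-\rho\alpha\eta\nu/2}=o(1).$$

Every other run has harm plus loss at least $(1-\eta)\nu$. Thus every policy pays at least $(1-\eta-o(1))\nu$ in expectation. Since $\nu/(\varepsilon\mu)=\ln(1/\varepsilon)/(2\varepsilon)>K$, this exceeds the bound (8) for small $\eta$ and large $\mu$. □
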